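# Multi-Agent Lipschitz Bandits Without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the decentralized Lipschitz bandit problem of Chakraborty, Rege, Monteleoni and Chen (2026), in which $N$ players share a partitioned cube and earn nothing when they meet in a cell. Their main theorem bounds regret by a horizon-independent coordination cost plus the single-player rate $T^{(d+1)/(d+2)}$ per player. Its proof brackets the cell maxima, establishes consensus on the best cells, and analyzes Musical Chairs. We replace these three steps by one stopping rule: keep a running total at each grid point, and stay in the cell where a total first reaches a threshold. Two tail bounds and the pigeonhole principle then give the same guarantee, with no seating term. A second short argument gives their gap-free rate without the scheduling and near-optimality-dimension assumptions. Neither protocol uses messages, identities or shared randomness.

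## 1 INTRODUCTION

Radios that share a spectrum must find good frequencies while staying out of one another's way, often with no means of talking. Multi-player bandits model this task when there are finitely many options (Rosenski et al., 2016). Lipschitz bandits model a single learner facing a continuum (Kleinberg, 2004).

Chakraborty et al. (2026), henceforth CRMC, combined the two models. Their Theorem 9.1 shows that, if a gap separates the best $N$ cells from the rest, a communication-free protocol can pay once for coordination and then learn at the single-player rate. Their Corollary 9.2 obtains this rate without a gap, under two further assumptions.

Both proofs first bring all players to the same set of $N$ cells and then distribute the players over it. Agreement requires refined confidence brackets, a selection rule and, without a gap, a dither. Distribution requires a seating phase, which is analyzed through a drift formula and a potential function.

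Our starting point is that no player needs to know this set. She needs only one good cell that nobody has taken. Such a cell always exists, because she has just $N-1$ rivals.

We use this observation twice. First, we prove the guarantee of Theorem 9.1 with a protocol in which one race both selects a cell and seats the player. The exploration budget is unchanged, including its savings from pruning, and the $O(N^2)$ seating term disappears. Second, we prove the gap-free rate for every Lipschitz instance by letting each player take the free cell about which she is most optimistic.

## 2 PRELIMINARIES

The proofs rely on two classical results, neither of which involves several players.

### 2.1 Hoeffding's Inequality

The average of $n$ i.i.d. variables in $[0,1]$ exceeds its expectation by $s$ or more with probability at most $e^{-2ns^2}$. The same bound holds for the lower tail (Hoeffding, 1963).

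### 2.2 Finite-Armed Bandits

For $A$ arms with rewards in $[0,1]$ and a known horizon $n$, the MOSS algorithm has expected regret at most $c\sqrt{An}$, where $c$ is an absolute constant (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1).

## 3 PROBLEM SETUP AND BENCHMARK

### 3.1 Actions, Rewards, and Collisions

The cube $[0,1]^d$ is partitioned into $K=\lceil 1/h\rceil^d\ge N$ boxes, called cells, with sides at most $h\le 1$. The unknown mean $\mu:[0,1]^d\to[0,1]$ is $L$-Lipschitz in the Euclidean norm. The players know $N$, $L$ and the partition, and they share a clock.

In each round every player picks a point $x$. If she is alone in its cell, she receives an independent reward from a fixed distribution with mean $\mu(x)$. Otherwise she observes a collision and earns zero. As in CRMC's proofs, rewards lie in $[0,1]$.

The *$m$-grid* of a cell consists of the centers of the $m^d$ boxes obtained by cutting each side into $m$ equal parts. With $\mu^*(C)=\sup_C\mu$, some grid point $z\in C$ satisfies
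$$\mu(z)\ \ge\ \mu^*(C)-\frac{Lh\sqrt d}{2m}.\tag{1}$$

Our protocols decide whether to record a reward before seeing it. We may therefore regard the rewards that a player records at a point during a phase as successive entries of an i.i.d. sequence drawn in advance. We call this sequence her *tape* for that point.

### 3.2 Benchmark and Objective

Let $S^\dagger$ be a set of $N$ cells with the largest values of $\mu^*$, and let $\mathrm{OPT}=\sum_{C\in S^\dagger}\mu^*(C)$. If player $j$ picks $X_t^{(j)}$ in round $t$, the expected regret is
$$R(T)=\mathbb E\sum_{t=1}^T\rho_t,\qquad \rho_t=\mathrm{OPT}-\sum_{j\text{ alone in round }t}\mu\big(X_t^{(j)}\big)\in[0,N].$$

The instance is *$\varepsilon$-unique* if $\mu^*(C)\ge\mu^*(C')+2\varepsilon$ for all $C\in S^\dagger$ and $C'\notin S^\dagger$. We take $\varepsilon\le 1/2$, which is forced when $K>N$. As in CRMC, the protocol for such instances is given $\varepsilon$ and a confidence parameter $\delta\in(0,1/4)$.

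## 4 OUR APPROACH: A RACE FOR SEATS

The protocol has three phases.

- **PHASE I: OPTIONAL PRUNING.** Each player forms a private list of at least $N$ cells.
- **PHASE II: THE RACE.** She plays at random within her list until one grid point has accumulated enough reward, and she sits in its cell.
- **PHASE III: LEARNING IN THE SEAT.** She runs a single-player algorithm there.

A player sits only in a round in which she is alone, and she then plays only in that cell. Hence *seated players always occupy distinct cells*. A cell is *free* if nobody sits in it.

An unseated player draws her cell uniformly from her list, so she enters any given cell with probability at most $1/N$. Whatever the past, a player who enters a free cell is therefore alone with probability at least
$$\kappa:=(1-1/N)^{N-1}\ge 1/e\qquad(\kappa=1\text{ if }N=1).$$
The next lemma is our only estimate concerning collisions.

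**Lemma 4.1 (Access).** *Suppose that during a window of $w$ rounds a player, while unseated, picks the point $z$ with probability $p$ in each round. Say that she* misses *$z$ if, at the end of the window, she is unseated, the cell of $z$ is free, and she has been alone at $z$ in fewer than $k$ of these rounds. Given the history before the window,*
$$\Pr(\text{miss})\le 4^{k-1}e^{-3\kappa pw/4}.$$

Proofs appear in Appendices B–F.

## 5 PHASE I: OPTIONAL PRUNING

This is CRMC's first phase. We retain it only to match their bound when pruning helps. Taking $T_0=0$ skips it and leaves all $K$ cells on every list.

For $T_0$ rounds, each player picks a uniformly random cell center. Let $n_C$ be the number of rewards she receives in $C$, and let $\hat\mu_C$ be their mean (zero if $n_C=0$). Put
$$r_C=\sqrt{\frac{\beta_0}{2\max\{1,n_C\}}},\qquad \beta_0=\log\frac{8N^2K(T_0+1)}{\delta}.$$
She lists $C$ if $\hat\mu_C+r_C+Lh\sqrt d/2$ is at least the $N$-th largest of the numbers $\hat\mu_{C'}-r_{C'}$. At least $N$ cells always qualify.

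**Lemma 5.1 (Safe Lists).** *With probability at least $1-\delta/(4N)$, every list contains $S^\dagger$.*

## 6 PHASE II: THE RACE

### 6.1 Phase II Protocol

Give each cell the $m$-grid with $m=\lceil 2Lh\sqrt d/\varepsilon\rceil$, and write $P=m^d$. A player whose listed cells contain $Q$ grid points in total sets
$$\beta=\log\frac{8N^2Q}{\delta},\qquad k=\Big\lceil\frac{\beta}{3\varepsilon}\Big\rceil,\qquad w=\Big\lceil\frac{2Q\beta}{\kappa\varepsilon}\Big\rceil,\qquad H=\frac{8k}{\varepsilon}.$$
(If $K=N$, every cell is optimal and she takes $H=1$.) She divides her time into *laps* of $w$ rounds and keeps a total, initially zero, at each of her grid points.

> **The race.** In each round, play one of your $Q$ points uniformly at random. On receiving a reward $Y$, add $1+Y$ to that point's total, unless you have already added to it $k$ times in this lap. As soon as a total reaches $H$, sit in that cell.

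The quota $k$ makes free points record rewards at the same pace, even though some suffer more collisions than others. Points with larger means then reach $H$ first. Points in taken cells yield no rewards and drop out on their own. The added $1$ keeps the race moving when all means are small.

### 6.2 Phase II Guarantee

Define
$$\tau(M)=\frac{16MP}{\kappa\varepsilon^2}\log\frac{8N^2MP}{\delta}.$$

**Proposition 6.1 (Optimal Seating).** *Let the instance be $\varepsilon$-unique, and fix lists that all contain $S^\dagger$. With probability at least $1-\delta/(4N)$, every player sits in a cell of $S^\dagger$ within $\tau(\ell)$ rounds, where $\ell$ is the length of her list.*

## 7 PHASE III: LEARNING IN THE SEAT

On sitting, a player starts a fresh copy of the algorithm below. If a player who is still racing collides with her, she ignores the round and repeats her action.

**Proposition 7.1 (In-Cell Regret).** *There is a single-player algorithm, not requiring the horizon, whose plays $x_1,x_2,\dots$ in a cell $C$ satisfy, for every $T$,*
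$$\mathbb E\sum_{s=1}^T\big(\mu^*(C)-\mu(x_s)\big)\le c_d\,(Lh)^{\frac d{d+2}}T^{\frac{d+1}{d+2}},$$
*where $c_d$ depends only on $d$.*

## 8 END-TO-END GUARANTEES

### 8.1 Regret Under a Reward Gap

**Theorem 8.1 (Global Regret).** *Let the instance be $\varepsilon$-unique and let $T_0\ge0$. Let $M$ be any number such that, with probability at least $1-\delta/(2N)$, no list has more than $M$ cells; $M=K$ always qualifies. Put $T_1=\tau(M)$. Then, for every $T$,*
$$R(T)\ \le\ N(T_0+T_1)+c_d\,N(Lh)^{\frac d{d+2}}T^{\frac{d+1}{d+2}}+\delta T.$$

This is the bound of CRMC's Theorem 9.1 without its term $c_{MC}N^2$. Our lists are their active sets, so $M$ may be any bound on their $M_{act}$ that holds on their Phase I clean event. Their Appendices C.6 and F.1 require
$$T_1\ \ge\ \frac{16M_{act}P_{\max}}{\kappa\varepsilon^2}\log\frac{8N\,N_{\rm probe}}{\delta},$$
where $P_{\max}\ge P$ is their grid size per cell. When $M_{act}$ and $N_{\rm probe}$ are set to their bounds $M$ and $NMP_{\max}$, this budget is at least $\tau(M)$.

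As in CRMC, the coordination cost is independent of $T$ for fixed $\delta$ and logarithmic in $T$ for $\delta=1/T$. Our players also need not know $M$, since each sets her lap length from her own list.

### 8.2 Regret Without a Gap

Without a gap, the players reseat themselves periodically, each following her own upper confidence bounds. Appendix F describes the protocol.

**Theorem 8.2 (Gap-Free Regret).** *There is a communication-free protocol such that, for every $L$-Lipschitz mean and every $T$,*
$$R(T)=\tilde O\Big(NK^{\frac1{d+2}}(Lh)^{\frac d{d+2}}T^{\frac{d+1}{d+2}}+N(K+N^2)\sqrt T\Big).$$
*Here $\tilde O$ hides only logarithms and constants depending on $d$.*

This is the rate of CRMC's Corollary 9.2, with no public schedule and no restriction on the near-optimality dimension. Their display does not show the horizon-independent factor $K^{1/(d+2)}$, but their $\tilde O$ also hides instance-dependent constants, such as a covering constant.

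In a bound valid for all instances, that factor cannot be dropped. We have $Kh^d\in[1,2^d]$, and already for $N=1$ the minimax regret has order $L^{d/(d+2)}T^{(d+1)/(d+2)}$ (Bubeck et al., 2011).

## 9 CONCLUSION

The upper bounds for multi-agent Lipschitz bandits do not require the players to agree on a set of cells. Under a gap, a private race leads each player to a different optimal cell. Without a gap, it is enough that no player prefers an empty cell to her own. Both protocols rely on observed collisions, and it would be interesting to remove that requirement.

## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Bubeck, S., Stoltz, G., and Yu, J. Y. (2011). Lipschitz bandits without the Lipschitz constant. *ALT*. arXiv:1105.5041.

Chakraborty, S., Rege, A. K., Monteleoni, C., and Chen, L. (2026). Multi-agent Lipschitz bandits. *AISTATS*. arXiv:2602.16965.

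Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kalathil, D., Nayyar, N., and Jain, R. (2014). Decentralized learning for multiplayer multiarmed bandits. *IEEE Transactions on Information Theory*, 60. arXiv:1206.3582.

Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *NIPS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Leshem, A., Zehavi, E., and Yaffe, Y. (2012). Multichannel opportunistic carrier sensing for stable channel access control in cognitive radio systems. *IEEE Journal on Selected Areas in Communications*, 30.

Lugosi, G. and Mehrabian, A. (2022). Multiplayer bandits without observing collision information. *Mathematics of Operations Research*, 47. arXiv:1808.08416.

Rege, A. K., Chakraborty, S., and Chen, L. (2026). Decentralized Lipschitz bandits with proximity collisions. arXiv:2612.32709.

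Rosenski, J., Shamir, O., and Szlak, L. (2016). Multi-player bandits: a musical chairs approach. *ICML*. arXiv:1512.02866.

Sankararaman, A., Basu, S., and Sankararaman, K. A. (2021). Dominate or delete: decentralized competing bandits in serial dictatorship. *AISTATS*. arXiv:2006.15166.

Sobel, M. and Weiss, G. H. (1969). Play-the-winner rule and inverse sampling in selecting the better of two binomial populations. Technical Report 124, University of Minnesota.

---

# Supplementary Material

## Appendix A: Related Work

The closest work is CRMC. We take from it the model, the statements to be proved, Phase I, and the use of a grid inside each candidate cell. Sitting down after a collision-free round comes from Musical Chairs (Rosenski et al., 2016). Both papers identify the best $N$ options before seating begins.

Selecting the first population to reach a prescribed number of successes is the classical method of inverse sampling (Sobel and Weiss, 1969). Letting better options be claimed earlier is the principle of opportunistic carrier sensing, where channel qualities are known (Leshem et al., 2012). Our race combines these ideas, so that one stopping rule performs both selection and seating. Proposition 7.1 is the standard discretization argument (Kleinberg, 2004; Bubeck et al., 2011).

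For finitely many arms, Lugosi and Mehrabian (2022) prove gap-free bounds. The stage-by-stage seating in Appendix F follows their approach to anti-coordination games. Combining optimistic indices with a matching is also established practice (Kalathil et al., 2014; Sankararaman et al., 2021).

Rege et al. (2026) obtain gap-free bounds for proximity collisions. Their players acquire ranks and exchange statistics through deliberate collisions. Pooling data in this way yields a leading term smaller than that of Theorem 8.2 by a factor $N^{1/(d+2)}$. Our players exchange no statistics.

## Appendix B: Proofs for Access and Phase I

### B.1 Access (Lemma 4.1)

Let $I_t=1$ if the player is alone at $z$ in round $t$, or if at the start of that round she is seated or the cell of $z$ is taken. Otherwise let $I_t=0$. Given the past, $I_t=1$ with probability at least $\kappa p$. Summing over the window and conditioning round by round,
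$$\mathbb E\,4^{-\sum_t I_t}\le(1-3\kappa p/4)^w\le e^{-3\kappa pw/4}.$$
A miss implies $\sum_tI_t\le k-1$, so Markov's inequality gives the claim. ∎

### B.2 Safe lists (Lemma 5.1)

Condition on all Phase I choices, which do not depend on the rewards. By Hoeffding's inequality, except with probability $2NKe^{-\beta_0}\le\delta/(4N)$, every player's $\hat\mu_C$ is within $r_C$ of the mean at the center of $C$, for every $C$. (If $n_C=0$, this holds because $r_C\ge1$.) Then (1) with $m=1$ gives
$$\hat\mu_C-r_C\le\mu^*(C)\le\hat\mu_C+r_C+Lh\sqrt d/2 .$$
The $N$-th largest lower bound is thus at most $\min_{C\in S^\dagger}\mu^*(C)$, so every cell of $S^\dagger$ is listed. ∎

## Appendix C: Proof for Phase II (Proposition 6.1)

Assume first that $K>N$. Fix a player, and let $a=\min_{C\in S^\dagger}\mu^*(C)$, so that $2\varepsilon\le a\le1$. Choose a best grid point in each cell of $S^\dagger$, and call these $N$ points *good*. Call her grid points outside $S^\dagger$ *bad*. Good points have mean at least $a-\varepsilon/4$ by (1), and bad points have mean at most $a-2\varepsilon$.

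We look at a lap by which the good points should have finished and the bad ones should not. Let $n$ be the least positive integer such that
$$\theta:=\frac{8}{\varepsilon n}-1\ \le\ a-\frac{7\varepsilon}8 .$$
Then $H=nk(1+\theta)$ and $n\ge4/\varepsilon$. Minimality gives $1+\theta>(1-\frac1n)(1+a-\frac{7\varepsilon}8)$, and hence $\theta>a-11\varepsilon/8$. Thus good means lie above $\theta$, and bad means below it, by at least $5\varepsilon/8$. Also $\theta>\varepsilon/2$, so $n\le8/\varepsilon$.

**Step 1: no good point is missed.** By Lemma 4.1 with $p=1/Q$, she misses a given point in a given lap with probability at most
$$4^{\beta/(3\varepsilon)}e^{-3\beta/(2\varepsilon)}\le e^{-\beta/\varepsilon}.$$
So she misses some good point in the first $n$ laps with probability at most $N(8/\varepsilon)e^{-\beta/\varepsilon}\le Ne^{-\beta}$. The last inequality uses $e^\beta\ge32$ and $8x\le32^{x-1}$ for $x=1/\varepsilon\ge2$.

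**Step 2: the tapes separate good from bad.** Let $S(z)$ be the sum of $1+Y$ over the first $nk$ entries $Y$ of her tape for $z$. Then $S(z)\ge H$ exactly when these entries average at least $\theta$. Since $nk\ge4\beta/(3\varepsilon^2)$, we have $2nk(5\varepsilon/8)^2\ge\beta$. By Hoeffding's inequality, except with probability $Qe^{-\beta}$,
$$S(z)\ge H\ \text{ for all good }z,\qquad S(z)<H\ \text{ for all bad }z.$$

**Step 3: pigeonhole.** Suppose neither failure occurs. In $n$ laps a point records at most $nk$ rewards, so no bad total reaches $H$. She therefore does not sit outside $S^\dagger$ during these laps.

Suppose she is still unseated after lap $n$. The other players have taken at most $N-1$ cells, so some cell of $S^\dagger$ has been free throughout. Its good point $z$ was never missed, so it recorded exactly $k$ rewards in every lap. Its total is then $S(z)\ge H$, a contradiction.

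She thus sits in $S^\dagger$ within $nw$ rounds. Since $Q=\ell P$,
$$nw\le\frac{8}{\varepsilon(1+\theta)}\cdot\Big(1+\frac\varepsilon2\Big)\frac{2Q\beta}{\kappa\varepsilon}\le\frac{16Q\beta}{\kappa\varepsilon^2}=\tau(\ell).$$
Her failure probability is at most $(N+Q)e^{-\beta}\le2Qe^{-\beta}=\delta/(4N^2)$. A union bound over the players completes this case.

If $K=N$, there are no bad points and any reward seats her, because $H=1$. Steps 1 and 3 with $n=1$ suffice. ∎

## Appendix D: Proof of Proposition 7.1 (In-Cell Regret)

For a known horizon $n$, put $x=((Lh)^2n)^{1/(d+2)}$, so that
$$Lhn/x=\sqrt{x^dn}=(Lh)^{\frac d{d+2}}n^{\frac{d+1}{d+2}}.$$
Run MOSS on the $\lceil x\rceil$-grid. By (1), discretization costs at most $\frac{\sqrt d}2Lhn/x$. If $x\le1$, the grid has one point and there is no further regret. Otherwise MOSS adds at most $c\sqrt{(2x)^dn}$. To remove knowledge of the horizon, restart with $n=1,2,4,\dots$ and sum the geometric series. ∎

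## Appendix E: Global Regret (Theorem 8.1)

By the choice of $M$, Lemma 5.1 and Proposition 6.1, all players sit in $S^\dagger$ by round $T_0+T_1$, except with probability
$$\frac\delta{2N}+\frac\delta{4N}+\frac\delta{4N}=\frac\delta N.$$
Since $\rho_t\le N$, the exceptional event contributes at most $\delta T$, and the rounds up to $T_0+T_1$ contribute at most $N(T_0+T_1)$.

Off the exceptional event, the $N$ distinct seats $C_1,\dots,C_N$ make up all of $S^\dagger$. Every later round is collision-free, and
$$\rho_t=\sum_j\big(\mu^*(C_j)-\mu(X_t^{(j)})\big).$$
The terms for player $j$ are among the nonnegative losses of her in-cell algorithm. That algorithm uses only rewards drawn after she sits, and collisions merely delay it. Its plays therefore form an initial segment of an ordinary single-player run of length $T$. Applying Proposition 7.1 to each player completes the proof. ∎

**Remark.** The argument also covers the $1$-sub-Gaussian noise mentioned in CRMC's setup. Multiply $\beta_0$, $\beta$ and $\tau$ by $4$. Totals may now decrease, so in Step 2 use the maximal form of the sub-Gaussian tail bound to keep all partial sums at bad points below $H$. The cited bound for MOSS allows such noise.

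## Appendix F: Gap-Free Analysis (Theorem 8.2)

It suffices to treat a known horizon $T$, because restarting with horizons $1,2,4,\dots$ costs only a constant factor.

### F.1 Protocol

Give each cell an $m$-grid, with $m$ chosen below, and set
$$G=Km^d,\quad \eta=\frac{Lh\sqrt d}{2m},\quad \beta=\log(3NGT^2),\quad w=\lceil4N\beta\rceil,\quad B=\lceil\sqrt T\rceil.$$
Player $j$ keeps an index $U_j(z)$, initially $1$, at each grid point. After recording her $s$-th reward at $z$, with empirical mean $\hat\mu$, she replaces it by $\min\{U_j(z),\ \hat\mu+\sqrt{\beta/(2s)}\}$. Let $U_j(C)$ be her largest index in the cell $C$.

Time is divided into blocks. Everyone begins each block unseated, and the block has two parts.

1. **Seating ($N$ laps of $w$ rounds).** Each player lists her $N$ cells of largest index, in decreasing order. While unseated, she plays the center of a uniformly random listed cell. In lap $i$, she sits if she is alone in her $i$-th cell. No rewards are recorded.
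2. **Play ($B$ rounds).** In each round, each seated player plays a grid point of largest current index in her cell and records any reward. Unseated players act arbitrarily.

### F.2 Regret bound

Consider the event that both of the following hold:

- For all $s\le T$, the mean of the first $s$ entries of every tape is within $\sqrt{\beta/(2s)}$ of its expectation.
- For all $i$, no player misses her $i$-th center in lap $i$ of any block, in the sense of Lemma 4.1 with $k=1$ and $p=1/N$.

This event fails with probability at most $(2NGT+N^2T)e^{-\beta}\le1/T$, which contributes at most $N$ to the regret. Assume from now on that it holds. Then $U_j(z)\ge\mu(z)$ at all times, and so $U_j(C)\ge\mu^*(C)-\eta$ by (1).

**No player prefers an empty cell.** Fix a block, and let $V_j$ denote the indices at its start. If a player is unseated after lap $i$, her first $i$ cells have been taken by others. Hence every player $j$ sits by lap $N$, in some cell $C_j$, and $V_j(C_j)\ge V_j(C)$ for every cell $C$ left free.

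Match each taken cell of $S^\dagger$ to its occupant, and match the free cells of $S^\dagger$ bijectively to the remaining players. The cell $C$ matched to $j$ satisfies $\mu^*(C)\le V_j(C)+\eta\le V_j(C_j)+\eta$. Therefore
$$\mathrm{OPT}\le\sum_j\big(V_j(C_j)+\eta\big).\tag{2}$$

**Summing the losses.** Suppose that in a play round $t$, player $j$ picks $z_j$, so that $U_j(z_j)=U_j(C_j)$. By (2),
$$\rho_t\le\sum_j\Big(\eta+\big[V_j(C_j)-U_j(C_j)\big]+\big[U_j(z_j)-\mu(z_j)\big]\Big).$$

Fix $j$. The first bracket is at most the decrease of $U_j(C_j)$ during the block. Each of her $K$ cell indices is nonincreasing and stays in $[0,1]$, so this bracket sums to at most $KB$ over all play rounds.

At her $s$-th play of a point, the second bracket is at most $1$ if $s=1$ and at most $\sqrt{2\beta/(s-1)}$ otherwise. In both cases it is at most $2\sqrt{\beta/s}$. Summing over $s$ and applying Cauchy–Schwarz over the $G$ points gives at most $4\sqrt{\beta GT}$.

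There are at most $B$ blocks, and hence at most $NwB$ seating rounds. Altogether,
$$R(T)\le N\Big(\eta T+4\sqrt{\beta GT}+(K+Nw)B+1\Big).$$

Finally, take $m=\lceil x\rceil$ with $x=((Lh)^2T/K)^{1/(d+2)}$. Then $\eta T\le\frac{\sqrt d}{2}LhT/x$ and $G\le K+K(2x)^d$, while
$$LhT/x=\sqrt{Kx^dT}=K^{\frac1{d+2}}(Lh)^{\frac d{d+2}}T^{\frac{d+1}{d+2}}.$$
Substituting these bounds proves the theorem. ∎
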